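# The cost of dual degeneracy in a chopped gradient algorithm for bound constrained quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the active set algorithm of Bielschowsky, Friedlander, Gomes, Martínez and Raydan on strictly convex quadratic problems with bounds, using conjugate gradients within the faces. The algorithm leaves a face when the chopped gradient is more than $\Gamma$ times as long as the internal gradient, and it may fail to terminate if the solution is dual degenerate. We determine how slowly it can then converge. Let $\kappa$ bound the condition number and let $d$ bound the number of degenerate constraints. For $1\le d\le\Gamma^2\le c\kappa$, where $c>0$ is an absolute constant, the worst-case asymptotic number of iterations per digit, in exact arithmetic, has exact order $\kappa\sqrt d/\Gamma$. For fixed $\Gamma$, a single degenerate bound can therefore reduce the method to the speed of steepest descent. The lower bound comes from self-similar trajectories on which every conjugate gradient step is feasible, so it holds however infeasible steps are treated.

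**Key words.** Quadratic programming, conjugate gradients, active set methods, chopped gradient, dual degeneracy, rate of convergence.

**AMS subject classifications.** 65K10, 65F10, 90C20

## 1 Introduction

Large quadratic problems with bounds arise in obstacle and contact problems, in image reconstruction, and as subproblems in nonlinear programming. A standard approach runs the conjugate gradient method [12] in the current face of the box. The face is abandoned along the chopped gradient of Friedlander and Martínez [9] when this vector becomes large. In the algorithm of Bielschowsky, Friedlander, Gomes, Martínez and Raydan [2], "large" means that its norm exceeds a fraction $\eta\in(0,1)$ of the norm of the projected gradient. Equivalently, it exceeds

$$\Gamma=\eta/\sqrt{1-\eta^2}$$

times the norm of the internal gradient.

Under dual degeneracy this test can reject the correct face arbitrarily close to the solution. The authors of [2] illustrate this with a two-dimensional example and warn that the process may become infinite. They also find experimentally that $\eta$ matters much more for nearly degenerate problems than for the others. We ask what these wrong decisions cost. *When the algorithm does not terminate, how slowly can it converge, and how does the answer depend on $\eta$?*

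The closest earlier results are the following, where $\kappa$ is the condition number of the Hessian.

(a) Finite termination holds for nondegenerate strictly convex problems [2, 15]. Stronger tests for leaving a face give finite termination under degeneracy as well. See [10] and Algorithm 3.1 of [2].

(b) Dostál [4] proved that a ratio test of the above type gives finite termination on all strictly convex problems if $\Gamma\ge\sqrt\kappa$. See [3] for an extension. These results give no rate for smaller $\Gamma$.

(c) Dostál and Schöberl [6] added gradient projection steps and proved a global linear rate for the resulting method, MPRGP. With the best steplength, their bound is $O(\kappa\max\{\Gamma^2,\Gamma^{-2}\})$ iterations per digit. See also [5, 13]. This bound is smallest at $\Gamma=1$ and is never better than order $\kappa$.

We know of no earlier result that connects the order $\kappa$ in (c) with the order $\sqrt\kappa$ of conjugate gradients. For the algorithm of [2], on strictly convex problems with at most $d\ge1$ degenerate constraints, we prove the following.

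(1) If $d\le\Gamma^2\le\kappa$, the asymptotic number of iterations per digit is $O(\kappa\sqrt d/\Gamma)$. Unlike (c), this bound concerns the final stage of the process, and it improves as $\Gamma$ grows.

(2) There is an absolute constant $c>0$ such that, if $\max\{1,\Gamma^2\}\le c\kappa$, some problem and initial point require asymptotically at least $c\kappa\min\{1,\sqrt d/\Gamma\}$ iterations per digit.

Most of the work goes into (2). We describe conjugate gradients through spectral measures, as Akaike [1] and Forsythe [8] did for steepest descent and for restarts at fixed intervals (see also [7]). Choosing spectral weights that make a prescribed polynomial optimal is also classical [11]. Self-similar trajectories have served as slow examples for unconstrained gradient methods, for instance in [14]. The new difficulty is that the restarts are not at our disposal. The constraints and the test must produce them, at the right times and forever.

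Section 2 states the algorithm and Section 3 proves (1). In Section 4 we construct the polynomials needed for (2), and in Section 5 we turn them into bound constrained problems. Section 6 contains conclusions and open questions.

## 2 The model algorithm

The problem is

$$\text{Minimize } \Psi(x)=\tfrac12x^THx+b^Tx\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{2.1}$$

where $l<u$ and $H$ is symmetric positive definite. We assume that $\lambda_{\max}(H)/\lambda_{\min}(H)\le\kappa$, with $\kappa>1$. Norms are Euclidean and $x^*$ is the solution. A bound on $x_i$ is *degenerate* if it is active at $x^*$ and $\partial\Psi(x^*)/\partial x_i=0$.

We follow the notation of [2]. The set of bounds active at $x$ is $I(x)$. The face $F_I=\{x\in\Omega\mid I(x)=I\}$ has closure $\bar F_I$ and affine hull $[F_I]$. For $x\in F_I$, three vectors are formed from $-\nabla\Psi(x)$:

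- The *internal gradient* $\bar g_I(x)$ keeps the components of the free variables, and is zero elsewhere.
- The *chopped gradient* $\bar g_I^C(x)$ keeps those components of the active variables that point into the box, and is zero elsewhere.
- The *projected gradient* is the orthogonal sum $\bar g_P(x)=\bar g_I(x)+\bar g_I^C(x)$.

The test $\|\bar g_I^C(x)\|>\eta\|\bar g_P(x)\|$ of [2] is thus the same as

$$\|\bar g_I^C(x)\|>\Gamma\,\|\bar g_I(x)\|.\tag{2.2}$$

**Algorithm 2.1** (Algorithm 2.1 of [2] with conjugate gradients)

Let $x^0\in\Omega$. Given $x^k\in F_I$, stop if $\bar g_P(x^k)=0$. Otherwise proceed as follows.

**Step 1:** If (2.2) holds at $x^k$, let $x^{k+1}$ minimize $\Psi$ over the feasible points $x^k+\lambda\bar g_I^C(x^k)$. Otherwise perform Step 2.

**Step 2:** Take one step of the conjugate gradient method for $\Psi$ on $[F_I]$. The method is restarted at $x^k$ if $k=0$ or $x^{k-1}\notin F_I$, and is continued otherwise. If the new point is feasible, accept it as $x^{k+1}$. Otherwise perform Step 3.

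**Step 3:** Choose any $x^{k+1}\in\bar F_I\setminus F_I$ with $\Psi(x^{k+1})<\Psi(x^k)$.

We call an iteration a *release* if it ends at Step 1 and a *complete step* if it ends at Step 2. A *run* is a maximal group of consecutive iterations, none of them a release, that start in the same face.

For an infinite sequence of iterates we define the *asymptotic cost*

$$\mathcal N=\limsup_{k\to\infty}\ k\Big/\ln\frac{\Psi(x^0)-\Psi(x^*)}{\Psi(x^k)-\Psi(x^*)}.$$

For a finite sequence we put $\mathcal N=0$. Up to the factor $\ln10$, this is the number of iterations per digit.

Fix any implementation of Step 3. We write $\mathcal N(\kappa,d,\Gamma)$ for the supremum of $\mathcal N$ over all dimensions, all problems (2.1) with at most $d$ degenerate bounds, and all initial points. Our estimates hold for every implementation.

## 3 An upper bound under dual degeneracy

Let $x^0,\dots,x^K$ be any consecutive iterates, renumbered. Assume that some point $\bar x$ satisfies

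$$\bar x\in[F_{I(x^k)}]\quad\text{and}\quad E_k:=\Psi(x^k)-\Psi(\bar x)>0\qquad(0\le k\le K).\tag{3.1}$$

Our first lemma is a form of the estimate behind Dostál's theorem [4]. It shows that a release, although it interrupts conjugate gradients, makes progress proportional to $\Gamma^2$.

**Lemma 3.1** *Under (3.1), a release at iteration $k<K$ gives $E_{k+1}\le(1-\Gamma^2/\kappa)E_k$.*

**Proof.** Since $\bar x\in[F_I]$, strong convexity gives $\|\bar g_I(x^k)\|^2\ge2\lambda_{\min}(H)E_k$. If the line search were stopped by the box, some variable would pass from one of its bounds to the other, contrary to (3.1). The search is therefore exact, and

$$E_k-E_{k+1}\ge\frac{\|\bar g_I^C(x^k)\|^2}{2\lambda_{\max}(H)}\ge\frac{\Gamma^2\|\bar g_I(x^k)\|^2}{2\lambda_{\max}(H)}\ge\frac{\Gamma^2}{\kappa}E_k.\qquad\square$$

**Lemma 3.2** *Under (3.1), $m$ consecutive complete steps of one run, from $x^k$ to $x^{k+m}$, give $E_{k+m}\le E_k/\cosh^2(2m/\sqrt\kappa)$.*

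**Proof.** Let $\Delta=\Psi(\bar x)-\min_{[F_I]}\Psi\ge0$. By the optimality of conjugate gradients, these steps do at least as well as applying any polynomial $q$ in the reduced Hessian, with $\deg q\le m$ and $q(0)=1$, to the error of $x^k$ on $[F_I]$. This is true even if the run began before $x^k$. The Chebyshev polynomial yields

$$E_{k+m}+\Delta\le\frac{E_k+\Delta}{\cosh^2(m\vartheta)},\qquad\vartheta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.$$

Since $\Delta\ge0$, the result follows. $\square$

**Theorem 3.1** *Assume (3.1) and $\Gamma^2\le\kappa$. Suppose that at most $d$ bounds are active at some, but not all, of $x^0,\dots,x^K$. Then*

$$K\le\left(\frac{\sqrt\kappa}4+\frac{\kappa\sqrt{d+1}}{4\Gamma}+\frac{\kappa(d+1)}{\Gamma^2}\right)\left(1+\ln\frac{E_0}{E_K}\right).\tag{3.2}$$

**Proof.** Let $R$ be the number of releases and let $\Lambda=\ln(E_0/E_K)$. Between releases the active set can only grow. Hence there are at most $(d+1)(R+1)$ runs and at most $d(R+1)$ executions of Step 3. If run $j$ contains $m_j$ complete steps, then

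$$K\le(d+1)(R+1)+\sum_jm_j.\tag{3.3}$$

Put $\Lambda_j=2\ln\cosh(2m_j/\sqrt\kappa)$ and $\Lambda'=\sum_j\Lambda_j$. The two lemmas and $\Gamma^2\le\kappa$ give

$$(R+1)\Gamma^2/\kappa+\Lambda'\le\Lambda+1.$$

Consequently, using the arithmetic-geometric mean inequality for the second estimate,

$$R+1\le\frac{\kappa}{\Gamma^2}(\Lambda+1),\qquad\sqrt{(R+1)\Lambda'}\le\frac{\sqrt\kappa}{2\Gamma}(\Lambda+1).\tag{3.4}$$

If $y=\ln\cosh t$ with $t\ge0$, then $t=y+\ln(1+\sqrt{1-e^{-2y}})\le y+\sqrt{2y}$. Thus $2m_j/\sqrt\kappa\le\Lambda_j/2+\sqrt{\Lambda_j}$. By the Cauchy-Schwarz inequality,

$$\sum_jm_j\le\frac{\sqrt\kappa}4\Lambda'+\frac{\sqrt\kappa}2\sqrt{(d+1)(R+1)\Lambda'}.$$

Together with (3.3) and (3.4), this proves (3.2). $\square$

**Corollary 3.1** *If $1\le d\le\Gamma^2\le\kappa$, then $\mathcal N(\kappa,d,\Gamma)\le3\kappa\sqrt d/\Gamma$.*

**Proof.** When the solution is unique, an infinite sequence of iterates converges to it [2, Corollary 2.1]. So $I(x^k)\subset I(x^*)$ for large $k$, and (3.1) then holds with $\bar x=x^*$.

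Near $x^*$ the chopped gradient vanishes in the components of the nondegenerate bounds, so these bounds are no longer released. Each of them therefore changes status at most once more. From some iteration on, only degenerate bounds change status.

It follows that $\mathcal N$ is at most the first factor in (3.2). Under our assumptions this factor is at most $(\frac14+\frac{\sqrt2}4+2)\kappa\sqrt d/\Gamma$. $\square$

**Remark.** The point $\bar x$ need not be the solution. Theorem 3.1 therefore also applies to nearly degenerate problems, as long as $\Psi(x^k)$ stays above the value at a point common to the faces being visited.

## 4 Polynomials within the faces

The proof of Theorem 3.1 suggests what a worst case should look like: each release is followed by $d$ runs of about $\Gamma/\sqrt d$ steps.

To produce this behavior, we attach to constraint $i$ a small eigenvalue $s_i$ and an eigenvalue $h_i$ close to $1$. Further eigenvalues $\lambda_1,\dots,\lambda_m$ determine the length of the runs. A release leaves a tiny error in the eigendirection of $h_i$. Each run amplifies that error, until it brings the iterate exactly onto constraint $i$ at the end of run $i$. In this section we construct the polynomials $p_1,\dots,p_d$ of these runs.

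Throughout Sections 4 and 5, $\varepsilon>0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute, and in particular independent of $\varepsilon$. We write $X\simeq Y$ for $X=(1+O(\varepsilon))Y$. The data $d,T,\mu$ satisfy

$$d\ge1\text{ odd},\qquad T\ge\varepsilon^{-2},\qquad0<10\,dT\mu\le\varepsilon^2.\tag{4.1}$$

Put

$$m=\lfloor\sqrt{\varepsilon T}\rfloor\ge2,\qquad\gamma=10\,dT\mu^2\le\varepsilon^2\mu,\qquad\beta_1=\dots=\beta_{d-1}=1,\qquad\beta_d=9d+1.$$

Thus $\sum_i\beta_i=10d$. From now on $i,j$ range over $1,\dots,d$ and $k$ ranges over $1,\dots,m$.

**The nodes.** Let $\lambda_1=1/(4T)$ and $\lambda_k=(k-1)^2/T$ for $k\ge2$. Define

$$\omega(t)=\prod_k(1-t/\lambda_k),\qquad v_k=\prod_{\ell\ne k}|1-\lambda_k/\lambda_\ell|^{-1}.$$

Wallis' product gives $v_1\le\pi/2$. With $M=m-1$, a direct computation gives

$$v_{\ell+1}=\frac2{4\ell^2-1}\cdot\frac{(M!)^2}{(M-\ell)!\,(M+\ell)!}\le\frac2{4\ell^2-1}\qquad(1\le\ell\le M).$$

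Hence

$$\frac1{4T}\le\lambda_k\le\varepsilon,\qquad\sum_k\frac1{\lambda_k}\le6T,\qquad\sum_kv_k\le2.6,\qquad v_2\ge\frac13.\tag{4.2}$$

By Lagrange interpolation, the polynomials of degree at most $m+1$ with $p(0)=1$ are exactly those of the form

$$p(t)=\omega(t)\left[1-At-\sum_k\frac{r_kv_kt}{\lambda_k-t}\right].\tag{4.3}$$

Here $p(\lambda_k)=(-1)^kr_k$, and $A=0$ when $\deg p\le m$.

**The unknowns.** Let $\mathcal B$ be the compact convex set of all $(A_j,r_{jk},\rho_j,\psi,\sigma)$ such that

$$\frac{\beta_jT}2\le A_j\le2\beta_jT,\qquad\frac12\le r_{jk}\le2,\qquad|\rho_j|\le\frac{T^{-2j}}{\beta_j},\qquad|\psi|\le\varepsilon,\qquad|\sigma|\le\varepsilon.$$

For a point of $\mathcal B$, let $p_j$ be the polynomial (4.3) with coefficients $A_j$ and $r_{jk}$. Put

$$P_0=1,\qquad P_j=p_1\cdots p_j,\qquad\theta=P_d(\mu).$$

We also set $\psi_d=\psi$ and $\sigma_2=\sigma$, and let all other $\psi_i$ and $\sigma_k$ be zero.

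**Lemma 4.1** *The following hold uniformly on $\mathcal B$.*

*(a) For $0\le t\le3\mu$ we have $\omega(t)\simeq1$, $\ p_j(t)=1+O(\beta_jT\mu)$ and $p_j'(t)\le-4Tp_j(t)<0$.*

*(b) For $1/2\le t\le2$ we have $p_j(t)\simeq-A_jt\,\omega(t)$ and $|p_j(t)|\ge2\beta_jT^2$.*

**Proof.** On $[0,3\mu]$, (4.2) shows that $\omega=1+O(T\mu)$ and that the bracket in (4.3) is $1+O(\beta_jT\mu)$. Both are positive and decreasing there, and $-\omega'/\omega\ge1/\lambda_1=4T$. This proves (a).

On $[1/2,2]$ the bracket is $-A_jt+O(1)$. All factors of $\omega$ have modulus at least $1$, and the first two give $|\omega(t)|\ge(2T-1)(T/2-1)\ge T^2/2$. This proves (b). $\square$

Since $\sum_j\beta_jT\mu\le\varepsilon^2$, a product of values on $[0,3\mu]$ of distinct polynomials $p_j$ is always $\simeq1$. Moreover,

$$0<\ln(1/\theta)=O(dT\mu).\tag{4.4}$$

**The eigenvalues.** Consider the function

$$s\mapsto(1+\gamma)\prod_{j\le i}p_j(s)\prod_{j>i}p_j(s+\gamma)$$

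on $[\mu-\gamma,\mu+\gamma]$. By Lemma 4.1(a) it is strictly decreasing. It exceeds $\theta$ at the left endpoint, and it is at most $(1+\gamma)e^{-4T\gamma}\theta<\theta$ at the right endpoint. So it equals $\theta$ at a unique point $s_i\simeq\mu$, which depends continuously on the unknowns.

Put $s_{ij}=s_i$ for $j\le i$ and $s_{ij}=s_i+\gamma$ for $j>i$. Define

$$\phi_{i0}=1+\gamma,\qquad\phi_{ij}=\phi_{i,j-1}\,p_j(s_{ij}).$$

Then $\phi_{ij}\simeq1$ and $\phi_{id}=\theta$. Finally, let

$$h_i=1-\rho_i+\frac{(\beta_i-\psi_i)(s_i+\gamma)+\psi_i(\lambda_2+\sigma)}{\beta_i}.\tag{4.5}$$

From (4.1) and the definition of $\mathcal B$,

$$\sum_i|1-h_i|=O(\varepsilon).\tag{4.6}$$

**The measures.** Let $\nu_j$ be the sum of point masses $S_{ij}$ at $s_{ij}$, for all $i$, and $U_{ij}$ at $h_i$, for $i\ge j$, where

$$S_{ij}=s_{ij}^2\phi_{i,j-1}^2\times\begin{cases}(\beta_i-\psi_i)/\gamma&\text{if }j\le i,\\ \beta_i/\gamma+\beta_i/(1-\rho_i)&\text{if }j>i,\end{cases}\qquad U_{ij}=\frac{\beta_ih_i^2\phi_{ii}^2}{1-\rho_i}\prod_{\ell=j}^ip_\ell(h_i)^{-2}.$$

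By Lemma 4.1,

$$S_{ij}\simeq\frac{\beta_i}{10\,dT},\qquad U_{jj}\,p_j(h_j)^2\simeq\beta_j,\qquad U_{ij}\,p_j(h_i)^2=O(T^{-4(i-j)})\quad(i>j).\tag{4.7}$$

We shall test orthogonality against $\omega$ and the polynomials

$$q_k(t)=\omega(t)\,\frac{1-t}{1-t/\lambda_k}.$$

We have $q_k(\lambda_\ell)=0$ for $\ell\ne k$ and $q_k(\lambda_k)=(-1)^{k-1}(1-\lambda_k)/v_k$. Therefore $\omega,q_1,\dots,q_m$ form a basis of the polynomials of degree at most $m$. Define

$$X_j=\sum_iS_{ij}\,(p_j\omega)(s_{ij}),\qquad Y_j=-\sum_{i\ge j}U_{ij}\,(p_j\omega)(h_i),$$

$$C_{jk}=\int p_jq_k\,d\nu_j,\qquad w_{jk}=\frac{v_kC_{jk}}{(1-\lambda_k)r_{jk}}.$$

**Lemma 4.2** *Uniformly on $\mathcal B$,*

$$X_j\simeq\frac1T,\qquad Y_j\simeq\frac{\beta_j}{A_j},\qquad C_{jk}\simeq\frac1T,\qquad\sum_{j<d}\left|\ln\frac{C_{j+1,k}}{C_{jk}}\right|=O(\varepsilon).$$

**Proof.** The estimate of $X_j$ follows from (4.7) and Lemma 4.1(a). By (4.7) and Lemma 4.1(b),

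$$-U_{jj}(p_j\omega)(h_j)\simeq\beta_j/A_j,\qquad U_{ij}(p_j\omega)(h_i)=O(T^{-1-4(i-j)})\quad(i\ge j).$$

Since $\beta_j/A_j\ge1/(2T)$, this gives the estimate of $Y_j$.

Now fix $k$. We have $|q_k(h_i)|\le|1-h_i|\,|\omega(h_i)|$. By (4.6), the contributions of the masses $U_{ij}$ to $C_{jk}$, summed in absolute value over both $i$ and $j$, are $O(\varepsilon/T)$.

The mass $S_{ij}$ contributes $S_{ij}(p_jq_k)(s_{ij})\simeq\beta_i/(10\,dT)$. Summing over $i$ gives $C_{jk}\simeq1/T$.

When $j$ is replaced by $j+1$ and $j\ne i$, this contribution is multiplied by

$$p_j(s_{ij})\,p_{j+1}(s_{ij})=1+O((\beta_j+\beta_{j+1})T\mu).$$

For the single index $j=i$, it is multiplied by $1+O(\varepsilon)$. Its total variation in $j$ is therefore $O(\varepsilon\beta_i/(dT))$. Adding all contributions, we get $\sum_{j<d}|C_{j+1,k}-C_{jk}|=O(\varepsilon/T)$, which implies the last assertion. $\square$

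**Lemma 4.3** *Some point of $\mathcal B$ satisfies*

$$X_j=Y_j,\tag{4.8}$$

$$r_{jk}r_{j+1,k}=\frac{C_{j+1,k}}{C_{jk}}\quad(j<d),\qquad\prod_jr_{jk}=\frac\theta{1+\sigma_k},\tag{4.9}$$

$$\rho_j=\phi_{jj}/P_j(h_j),\tag{4.10}$$

$$\psi=\frac1{\lambda_2(1+\sigma)}\sum_i\big[\beta_ih_i\rho_i-(1+\gamma)(\beta_i-\psi_i)s_i\big],\tag{4.11}$$

$$\sigma=\lambda_2^2(1+\sigma)^2\psi/w_{12}.\tag{4.12}$$

*At this point $w_{jk}\simeq v_k/T$, $\ w_{jk}=w_{1k}P_{j-1}(\lambda_k)^2$ and $\sigma=O(\varepsilon/T)$.*

**Proof.** We define a continuous map on $\mathcal B$, marking the image with primes.

Let $A_j'=A_jY_j/X_j$. By Lemma 4.2, $A_j'\simeq\beta_jT$.

Let $r_{jk}'>0$ solve (4.9), with the right-hand sides evaluated at the given point. For each $k$, the logarithms $x_j=\ln r_{jk}'$ must satisfy a system of the form

$$x_j+x_{j+1}=\tau_j\quad(j<d),\qquad\sum_jx_j=\tau_0.$$

Because $d$ is odd, this system has the unique solution

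$$x_1=\tau_0-\tau_2-\tau_4-\dots-\tau_{d-1},\qquad x_{j+1}=\tau_j-x_j.$$

Thus $|x_j|\le|\tau_0|+2\sum_{1\le\ell<d}|\tau_\ell|$. This is $O(\varepsilon)$ by (4.4) and Lemma 4.2, so $r_{jk}'\simeq1$.

Let $\rho_j'$, $\psi'$ and $\sigma'$ be the right-hand sides of (4.10), (4.11) and (4.12). Lemma 4.1(b) gives $|\rho_j'|\le T^{-2j}/\beta_j$. Since $\lambda_2=1/T$,

$$\psi'=O\big(T(T^{-2}+d\mu)\big)=O(\varepsilon^2).$$

Since $v_2\ge1/3$, we have $1/w_{12}=O(T)$, and hence $\sigma'=O(\varepsilon/T)$.

For small $\varepsilon$ the map therefore sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, which solves (4.8)–(4.12). At that point $r_{jk}\simeq1$, so $w_{jk}\simeq v_k/T$. Finally, (4.9) gives $w_{j+1,k}=r_{jk}^2w_{jk}=p_j(\lambda_k)^2w_{jk}$. $\square$

## 5 Worst-case problems

We use the following standard description of conjugate gradients [8, 12]. Let $b=0$, and start the method at a point $y$ of a subspace on which the reduced Hessian is $\hat H$. Let $\nu$ be the *spectral measure* of $\hat Hy$. Its mass at an eigenvalue of $\hat H$ is the squared norm of the corresponding component of $\hat Hy$.

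If $\nu$ has more than $s$ points in its support, the $s$-th iterate is $x=p(\hat H)y$. Here $p$ is the unique polynomial with $\deg p\le s$ and $p(0)=1$ that is $\nu$-orthogonal to all polynomials of degree less than $s$. Moreover,

$$\|\hat Hx\|^2=\int p^2\,d\nu,\qquad2(\Psi(y)-\Psi(x))=\int\frac{(1-p(t))^2}t\,d\nu(t).\tag{5.1}$$

**Theorem 5.1** *Assume (4.1), and let $\Gamma>0$ satisfy $2(d-1)T\le\Gamma^2\le2dT$. There are a problem (2.1) and an initial point with the following properties.*

*(a) The problem has $2d+m$ variables, $b=0$, $x^*=0$, exactly $d$ degenerate bounds, and condition number at most $2/\mu$.*

*(b) Algorithm 2.1 repeats forever a cycle of one release and $d$ runs of $m+1$ complete steps. Step 3 is never executed.*

*(c) Each cycle multiplies $\Psi$ by $\theta^2$, where $0<\ln(1/\theta)=O(dT\mu)$.*

**Proof.** Take the point given by Lemma 4.3.

*The problem.* In a Euclidean space of dimension $2d+m$, choose mutually orthogonal vectors $e_i,f_i,\xi_k$ with

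$$\|e_i\|^2=\frac{\beta_i-\psi_i}\gamma,\qquad\|f_i\|^2=\frac{\beta_i}{1-\rho_i},\qquad\|\xi_k\|^2=\frac{w_{1k}}{\lambda_k^2(1+\sigma_k)^2}.$$

By (4.12), $\sigma\|\xi_2\|^2=\psi$. Define $H$ by

$$He_i=s_ie_i,\qquad Hf_i=h_if_i,\qquad H\xi_k=\lambda_k\xi_k.$$

Its condition number is $\simeq1/\mu$. Put

$$a_i=\gamma e_i-(1-\rho_i)f_i\quad(i<d),\qquad a_d=\gamma e_d-(1-\rho_d)f_d+\sigma\xi_2.$$

These vectors are nonzero and mutually orthogonal. We choose orthonormal coordinates whose first $d$ unit vectors are $a_i/\|a_i\|$, and give the first $d$ variables the lower bound $0$. These constraints read $a_i^Tx\ge0$.

Let $b=0$, and take the initial point

$$z=\sum_i(e_i+f_i)+\sum_k\xi_k.$$

All other bounds are chosen so that they hold strictly on the ellipsoid $\{\Psi\le\Psi(z)\}$. They play no further role. This proves (a).

*The release.* We have $a_i^Tz=(\beta_i-\psi_i)-\beta_i+\psi_i=0$, so all $d$ constraints are active at $z$. By (4.5),

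$$-a_i^THz=h_i\beta_i-s_i(\beta_i-\psi_i)-\lambda_2\psi_i=(1-\rho_i)\beta_i+\gamma(\beta_i-\psi_i)+\sigma\psi_i=\|a_i\|^2\simeq\beta_i.$$

The chopped gradient at $z$ is therefore $a=\sum_ia_i$, and $\|a\|^2\simeq10d$. The internal gradient is

$$-Hz-a=-\sum_i(s_i+\gamma)e_i-\sum_i(h_i-1+\rho_i)f_i-\sum_k(\lambda_k+\sigma_k)\xi_k.$$

The first sum has squared norm $\simeq1/T$. By (4.5) and $\sigma=O(\varepsilon/T)$, the second has squared norm $O(d\mu^2+T^{-2})=O(\varepsilon/T)$. The third has squared norm $\simeq\sum_kv_k/T$. By (4.2) the total is at most $4/T$. Hence

$$\Gamma^2\|\bar g_I(z)\|^2\le8d<\|a\|^2,$$

and Step 1 is executed. By (4.11),

$$a^TH(z+a)=\sum_i\big[(1+\gamma)(\beta_i-\psi_i)s_i-\beta_ih_i\rho_i\big]+\lambda_2(1+\sigma)\psi=0.$$

So the steplength is $1$ and the next iterate is $z+a$.

*The endpoints of the runs.* For $0\le j\le d$, define

$$y^j=\sum_{i\le j}\phi_{ij}(e_i+f_i)+\sum_{i>j}\big(\phi_{ij}e_i+\rho_iP_j(h_i)f_i\big)+\sum_k(1+\sigma_k)P_j(\lambda_k)\xi_k.\tag{5.2}$$

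Then $y^0=z+a$, and $y^{j-1}$ belongs to $V_j=\{a_1,\dots,a_{j-1}\}^\perp$. We claim that $m+1$ conjugate gradient steps in $V_j$ lead from $y^{j-1}$ to $y^j$.

For $i<d$, (4.5) gives

$$H(e_i+f_i)=(s_i+\gamma)(e_i+f_i)-a_i.\tag{5.3}$$

The reduced Hessian $H_j$ on $V_j$ thus has the following orthogonal eigenbasis:

- the vectors $e_i+f_i$ for $i<j$, with eigenvalues $s_i+\gamma$;
- the vectors $e_i$ and $f_i$ for $i\ge j$, and all the $\xi_k$, with their original eigenvalues.

By (5.2), (4.10) and Lemma 4.3, the spectral measure $\hat\nu_j$ of $H_jy^{j-1}$ consists of $\nu_j$ together with the masses $w_{jk}$ at the points $\lambda_k$. Its support has at least $m+2$ points. By (4.8) and the definition of $w_{jk}$,

$$\int p_j\omega\,d\hat\nu_j=X_j-Y_j=0,\qquad\int p_jq_k\,d\hat\nu_j=C_{jk}-\frac{w_{jk}r_{jk}(1-\lambda_k)}{v_k}=0.$$

Hence $p_j$ is the conjugate gradient polynomial of step $m+1$. Using (4.10) for the coefficient of $f_j$, we obtain $p_j(H_j)y^{j-1}=y^j$, as claimed.

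*The intermediate points.* We must check that the algorithm does not interrupt these steps. Let $x=p(H_j)y^{j-1}$ be the conjugate gradient iterate after $s$ steps, where $0\le s\le m$. Since $\Psi(x)\ge\Psi(y^j)$, (5.1) gives

$$\int\frac{(1-p)^2}t\,d\hat\nu_j\le\int\frac{(1-p_j)^2}t\,d\hat\nu_j.$$

On the right, by (4.7) and Lemma 4.1, the masses $S_{ij}$ contribute $O(\beta_j^2T\mu)=O(\beta_j)$ and the masses $U_{ij}$ contribute $O(\beta_j)$. The masses $w_{jk}$ contribute $O(1)$, because $\sum_kv_k/(T\lambda_k)=O(1)$. Keeping only the points $\lambda_k$ on the left, we deduce

$$\sum_k\frac{v_k\,p(\lambda_k)^2}{T\lambda_k}=O(\beta_j).$$

By (4.2) and the Cauchy-Schwarz inequality,

$$p(\lambda_2)=O(\sqrt{\beta_j}),\qquad\sum_k\frac{v_k|p(\lambda_k)|}{\lambda_k}=O(T\sqrt{\beta_j}),\qquad\sum_kv_k|p(\lambda_k)|=O(\sqrt{\beta_jT}).\tag{5.4}$$

Now write $p$ in the form (4.3), with $A=0$. By (5.4), the bracket is $1+O(T\mu\sqrt{\beta_j})$ on $[0,3\mu]$ and $O(\sqrt{\beta_jT})$ on $[1/2,2]$. With Lemma 4.1, this gives

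$$p(t)\simeq1\ \text{ on }[0,3\mu],\qquad p(t)/p_j(t)=O(\varepsilon)\ \text{ on }[1/2,2].\tag{5.5}$$

For $i\ge j$, (5.2) and (4.10) yield

$$a_i^Tx=(\beta_i-\psi_i)\phi_{i,j-1}p(s_i)-\frac{\beta_i\phi_{ii}\,p(h_i)}{p_j(h_i)\cdots p_i(h_i)}+\psi_i(1+\sigma)P_{j-1}(\lambda_2)p(\lambda_2).$$

By (5.5), the first term is $\simeq\beta_i$ and the second is $O(\varepsilon\beta_i)$. The third occurs only for $i=d$. It is $O(\varepsilon\beta_d)$ by (5.4), since $P_{j-1}(\lambda_2)^2=w_{j2}/w_{12}\simeq1$. Thus $a_i^Tx>0$. So $x$ is feasible, and its active constraints are exactly the first $j-1$.

By (5.3), the chopped gradient at $x$ is $\sum_{i<j}\phi_{i,j-1}p(s_i+\gamma)a_i$. Using (5.5), (5.1) and (4.7), we obtain

$$\|\bar g_I^C(x)\|^2\le(1+O(\varepsilon))(d-1),\qquad\|\bar g_I(x)\|^2\ge\sum_iS_{ij}\,p(s_{ij})^2\simeq\frac1T.$$

Since $\Gamma^2\ge2(d-1)T$, the test (2.2) fails at $x$.

The case $s=0$ of this argument shows that $y^0,\dots,y^{d-1}$ are feasible, and that each has one more active constraint than its predecessor. Conjugate gradients are therefore restarted precisely at these points.

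*Closing the cycle.* Recall that $\phi_{id}=\theta$ and that $d$ is odd. By (5.2) and (4.9),

$$y^d=\theta\Big(\sum_i(e_i+f_i)+\sum_k(-1)^k\xi_k\Big)=\theta Dz,$$

where $D$ is the orthogonal map that reverses the $\xi_k$ with odd $k$ and fixes the other basis vectors. The map $D$ commutes with $H$ and fixes every $a_i$. In particular, $y^d$ is feasible and is accepted at Step 2.

The map $\theta D$ preserves the constraints $a_i^Tx\ge0$, their faces and the test (2.2). It also commutes with exact line searches along the chopped gradient and with conjugate gradient steps. So the next cycle is the image of the first under $\theta D$, and the same holds for each later cycle. This proves (b), and (c) follows from (4.4). $\square$

We can now answer the question of Section 1.

**Theorem 5.2** *There is an absolute constant $c\in(0,1)$ such that, for every implementation of Step 3, the following hold.*

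*(a) If $d\ge1$ and $\max\{1,\Gamma^2\}\le c\kappa$, then $\mathcal N(\kappa,d,\Gamma)\ge c\kappa\min\{1,\sqrt d/\Gamma\}$.*

*(b) If $1\le d\le\Gamma^2\le c\kappa$, then*

$$c\,\frac{\kappa\sqrt d}\Gamma\ \le\ \mathcal N(\kappa,d,\Gamma)\ \le\ 3\,\frac{\kappa\sqrt d}\Gamma.$$

**Proof.** Fix $\varepsilon$ small enough for Theorem 5.1. Put $\mu=2/\kappa$ and require $c\le\varepsilon^4/20$. We apply Theorem 5.1 with an odd $d'\le d$ in place of $d$. Since $m+1\ge\sqrt{\varepsilon T}$, the resulting sequence has

$$\mathcal N=\frac{1+d'(m+1)}{2\ln(1/\theta)}\ge\frac{c_0\kappa}{\sqrt T},\tag{5.6}$$

where $c_0>0$ is absolute.

If $\Gamma^2\le2\varepsilon^{-2}$, take $d'=1$ and $T=\varepsilon^{-2}$. Then $2(d'-1)T=0<\Gamma^2\le2T$, and (4.1) holds because $\kappa\ge20\varepsilon^{-4}$. By (5.6), $\mathcal N\ge c_0\varepsilon\kappa$.

If $\Gamma^2>2\varepsilon^{-2}$, let $d'$ be the largest odd integer not exceeding $\min\{d,\varepsilon^2\Gamma^2/2\}$, and take $T=\Gamma^2/(2d')$. Then $T\ge\varepsilon^{-2}$ and $10\,d'T\mu=10\,\Gamma^2/\kappa\le\varepsilon^2$, so (4.1) holds. Moreover, $d'\ge\varepsilon^2\min\{d,\Gamma^2\}/6$. By (5.6),

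$$\mathcal N\ge\frac{c_0\varepsilon}{\sqrt3}\,\kappa\min\{1,\sqrt d/\Gamma\}.$$

After decreasing $c$ if necessary, this proves (a). Part (b) follows from (a) and Corollary 3.1. $\square$

**Remark.** When $d=1$, the trajectory of Theorem 5.1 reaches the boundary only immediately before a release. MPRGP, in the form stated in [13, Algorithm 1], then generates the same iterates. For fixed $\Gamma$, the order $\kappa$ in its known bound therefore cannot be improved, even asymptotically and with a single degenerate constraint.

## 6 Conclusions

For Algorithm 2.1 on strictly convex problems, we draw the following conclusions.

(a) No fixed $\eta$ preserves the speed of conjugate gradients. For every $\eta\in(0,1)$ and all sufficiently large $\kappa$, one degenerate bound can force order $\kappa$ iterations per digit, in a dimension that does not depend on $\kappa$. Algorithm 3.1 of [2], with its additional test, terminates finitely on the same problems. This supports the caution expressed in [2] about discarding that test.

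(b) With few degenerate bounds, increasing $\eta$ pays off well before Dostál's condition $\Gamma\ge\sqrt\kappa$ is reached. For fixed $d$ and $\Gamma=\kappa^\alpha$ with $0<\alpha<1/2$, the worst-case asymptotic cost has order $\kappa^{1-\alpha}$ as $\kappa\to\infty$.

(c) Many degenerate bounds cancel this gain. If $d\ge\Gamma^2$ and $1\le\Gamma^2\le c\kappa$, the worst-case cost is still at least $c\kappa$. This includes values of $\Gamma$ within a constant factor of $\sqrt\kappa$.

These are worst-case statements in exact arithmetic. We have made no numerical experiments, we have not optimized $c$, and we do not claim that the trajectories of Section 5 are stable or typical. Our bounds need not match when $d>\Gamma^2$, where the last term of (3.2) dominates and the implementation of Step 3 may matter. The lower bound also leaves out the range $c\kappa<\Gamma^2<\kappa$. It would be interesting to know whether the order $\kappa\sqrt d/\Gamma$ can be attained from an open set of initial points.
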